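\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\Ja}{\mathcal{J}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\Oa}{\mathcal{O}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Sa}{\mathcal{S}}

\begin{document}

\title{Entropic bounds for Gaussian-to-simplex Schr\"odinger bridges\\
and dimension-free stability of Gaussian multi-bubbles}
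\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Schr\"odinger bridges between the standard Gaussian measure on $\RR^d$ and a
measure carried by $q$ affinely independent points, with regularization parameter
$\varepsilon\leq 1$. For any coupling of these marginals, the squared errors on the
conditional means and covariances are bounded by a constant multiple of $\varepsilon$
times the relative entropy to the bridge. A version of this estimate for all Hermite
moments implies that the deficit in a projected log-Sobolev inequality controls the
relative entropy to the nearest rotated bridge. The constants depend on $q$, on the
smallest mass and on the simplex, but not on $d$ or $\varepsilon$.

At $\varepsilon=0$ the argument gives a quantitative Gaussian multi-bubble theorem. For a
partition of $\RR^d$ into $q\leq d+1$ cells with prescribed positive masses, the perimeter
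deficit controls the squared distance to a simplicial cluster and the mean square deviation
of the interface normals. The exponent is optimal and the constant is dimension-free. The
surface tensions may be the edge lengths of any nondegenerate Euclidean simplex.
\end{abstract}

\section{Entropic and isoperimetric stability theorems}

Del Moral~\cite{dm} showed that the relative entropy between two couplings controls their
conditional means and covariances, when the transitions of one of them satisfy a quadratic
transportation inequality. Consider a Schr\"odinger bridge with a small regularization
parameter $\varepsilon$. The relative entropy of a fixed suboptimal coupling is then of
order $1/\varepsilon$, so these bounds carry no information in the limit. The covariance
bound also grows with the dimension.

We remove both dependencies for bridges from the Gaussian measure to the vertices of a
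simplex. The interest of this model is that its limit at $\varepsilon=0$ solves an
isoperimetric problem. Milman and Neeman~\cite{mn} proved that, among partitions of $\RR^d$
into $q\leq d+1$ cells of given Gaussian masses, the Gaussian perimeter is minimized exactly
by the Voronoi partitions of $q$ equidistant points. Another proof is given in~\cite{lg}.
We use our continuity estimate to determine how close a near-minimizer must be to a
minimizer.

For two cells this question has been studied at length. The optimal exponent was found by
Cianchi, Fusco, Maggi and Pratelli~\cite{cfmp}, with a constant depending on $d$. Mossel and
Neeman~\cite{mos} gave the first dimension-free estimate, and Eldan~\cite{eldan} obtained
one that is optimal up to a logarithm. Barchiesi, Brancolini and Julin~\cite{bbj} proved
the optimal dimension-free estimate by a second variation argument. We know of no
corresponding result for three or more cells. Theorem~\ref{theo-3} below gives it for every
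$q$. The proof uses neither the regularity theory of minimal clusters nor the theorem of
Milman and Neeman.

We now describe the model. Fix $2\leq q\leq d+1$, let $\gamma$ be the standard Gaussian
measure on $\RR^d$, and let $g$ be its density. Fix a probability vector $v\in\RR^q$ with
positive entries, and affinely independent points $y_1,\dots,y_q\in\RR^d$, translated so
that $\sum_i y_i=0$. A prime denotes transposition. The Gram matrix
$\Sigma:=(y_i'y_j)_{i,j}$ is positive definite on
$$
E:=\Big\{z\in\RR^q:\ \sum_i z_i=0\Big\}.
$$
Choose $\kappa\in(0,1)$ such that
\begin{equation}\label{kappa}
\min_i v_i\geq\kappa\qquad\text{and}\qquad \kappa I\leq\Sigma\leq\kappa^{-1}I\quad\text{on }E.
\end{equation}
\emph{Throughout the article, $c$ and $C$ are positive constants that depend only on
$(q,\kappa)$.} They may change from line to line. Some come from a compactness argument and
are not explicit.

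Set $\Oa_\Sigma:=\{A\in\RR^{q\times d}: AA'=\Sigma\}$. The rows $a_1',\dots,a_q'$ of a matrix
$A\in\Oa_\Sigma$ are the images of the points $y_i$ under an orthogonal transformation.

A Markov transition from $\RR^d$ to $\{1,\dots,q\}$ is a measurable map $p$ from $\RR^d$ to
the set $\Sx$ of probability vectors in $\RR^q$. For $\varepsilon\in(0,1]$, the
Schr\"odinger bridge from $\gamma$ to $\sum_i v_i\delta_{a_i}$ with reference kernel
$\exp(-|x-y|^2/2\varepsilon)$ has the transition
$$
k^A_i(x):=\frac{\exp((\theta_i+a_i'x)/\varepsilon)}{\sum_j\exp((\theta_j+a_j'x)/\varepsilon)}.
$$
For $\varepsilon=0$, we let $k_i^A$ be the indicator function of the cell
$$
\Omega_i^A:=\{x:\ \theta_i+a_i'x>\theta_j+a_j'x\ \text{ for all } j\neq i\}.
$$
In both cases $\theta\in E$ is the unique vector for which $\gamma(k^A)=v$. We call
$\Omega^A$ a \emph{simplicial cluster}. For a regular simplex these are the minimizers
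of~\cite{mn}.

Let $p$ be a transition with $\gamma(p)=v$. We write $m_p(i)$ and $\sigma_p(i)$ for the mean
and the covariance matrix of the conditional law $v_i^{-1}p_i(x)\gamma(dx)$. For
$\varepsilon>0$, the relative entropy between the two couplings is
$$
\Ha(p\,|\,k^A):=\int\sum_i p_i\log(p_i/k_i^A)\,d\gamma .
$$

\begin{theo}\label{theo-1}
Assume (\ref{kappa}). For any $\varepsilon\in(0,1]$, any $A\in\Oa_\Sigma$ and any transition
$p$ with $\gamma(p)=v$, we have
$$
\sum_i\Big(|m_p(i)-m_{k^A}(i)|^2+\Vert\sigma_p(i)-\sigma_{k^A}(i)\Vert_F^2\Big)
\leq C\,\varepsilon\,\Ha(p\,|\,k^A).
$$
\end{theo}

For $\varepsilon>0$ and $p\in W^{1,1}_{\rm loc}$, consider the projected Fisher information
$$
\Ja(p\,|\,k^A):=\int\sum_i p_i\,\Big|\nabla\log p_i-\varepsilon^{-1}\Big(a_i-\sum_j p_ja_j\Big)\Big|^2d\gamma,
$$
where terms with $p_i=0$ are omitted. This is the part involving the $x$-variable of a
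functional introduced by Conforti, Lacker and Pal~\cite{clp}. They proved log-Sobolev
inequalities for that functional when both marginals are smooth and asymptotically
log-concave, and the regularization is large enough.

\begin{theo}\label{theo-2}
Assume (\ref{kappa}). For any $\varepsilon\in(0,1]$, any $A\in\Oa_\Sigma$ and any transition
$p$ with $\gamma(p)=v$ and $\Ja(p\,|\,k^A)<\infty$, we have
$$
\frac12\,\Ja(p\,|\,k^A)-\Ha(p\,|\,k^A)\ \geq\ c\,\min_{B\in\Oa_\Sigma}\Ha(p\,|\,k^B).
$$
The left-hand side vanishes if and only if $p=k^B$ for some $B\in\Oa_\Sigma$.
\end{theo}

A \emph{cluster} $\Omega=(\Omega_1,\dots,\Omega_q)$ is a partition of $\RR^d$, up to null
sets, into sets of locally finite perimeter. Let
$\Gamma_{ij}:=\partial^*\Omega_i\cap\partial^*\Omega_j$ be the common part of two reduced
boundaries, and let $n_{ij}$ be its unit normal pointing into $\Omega_i$. We write
$\lambda_{d-1}$ for the $(d-1)$-dimensional Hausdorff measure and set
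$$
\Pa(\Omega):=\sum_{i<j}|y_i-y_j|\int_{\Gamma_{ij}}g\,d\lambda_{d-1}.
$$
For a regular simplex with unit edges, $\Pa$ is the usual Gaussian perimeter. The normals of
$\Omega^A$ are the constant vectors $n^A_{ij}:=(a_i-a_j)/|a_i-a_j|$, and $\Pa(\Omega^A)$ does
not depend on $A$. Our main result is the following.

\begin{theo}\label{theo-3}
Assume $2\leq q\leq d+1$ and (\ref{kappa}). For any cluster $\Omega$ with
$\gamma(\Omega_i)=v_i$ for all $i$ and $\Pa(\Omega)<\infty$, there exists $A\in\Oa_\Sigma$
such that
$$
\Big(\sum_i\gamma(\Omega_i\triangle\Omega_i^A)\Big)^2
+\sum_{i<j}\int_{\Gamma_{ij}}|n_{ij}-n_{ij}^A|^2\,g\,d\lambda_{d-1}
\ \leq\ C\,\big(\Pa(\Omega)-\Pa(\Omega^A)\big).
$$
The constant $C=C(q,\kappa)$ does not depend on $d$.
\end{theo}

For $q=3$ this covers all surface tensions satisfying the strict triangle inequalities.
Section~\ref{sec-opt} shows that the exponent $2$ in the first term cannot be lowered, and
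that affine independence cannot be dropped.

The proof conditions the Gaussian variable on the initial part of a Brownian path.
Concavity of the transport cost in the covariance matrix makes the rescaled optimality gap
increase with time. This alone gives the nonnegativity of the deficits in
Theorems~\ref{theo-2} and~\ref{theo-3}. The contribution of this article is the remainder
terms. Strong concavity gives a positive initial rate of increase. Entropic continuity of
the conditional moments of order two and higher then shows that this rate persists for a
time independent of $d$, $\varepsilon$ and $p$.

Several ideas come from earlier work. Heat flow proofs of Gaussian isoperimetry go back to
Bakry and Ledoux~\cite{bl}. Brownian conditioning and the measurement of asymmetry through
barycenters are used in~\cite{eldan}. At $\varepsilon=0$, the first formula in
(\ref{envelope}) is central to~\cite{mn}, and concavity in the covariance matrix appears
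in~\cite{sym}. Lemma~\ref{lem-prek} is a case of Raufi's matrix-valued Pr\'ekopa
theorem~\cite{raufi,ce}. We prove it directly because we need its equality case.

\section{Notation and dual formulae}\label{sec-not}

From now on $\varepsilon\in[0,1]$, unless stated otherwise. We write
$\langle A,B\rangle=\tr(A'B)$ and $\Vert A\Vert_F^2=\langle A,A\rangle$. The $L^r$ norm on
the relevant probability space is $\Vert\cdot\Vert_r$. The canonical basis of $\RR^q$ is
$(e_i)$, and $\mathbf 1=\sum_ie_i$. Symmetric operators on $E$ are identified with symmetric
matrices that vanish on $\mathbf 1$, and inverses are taken on $E$. The cone of positive
definite operators on $E$ is $\Sa_+$.

Let $\Pi_n$ be the orthogonal projection of $L^2(\gamma)$ onto the Hermite polynomials of
degree $n$, and let $T_\rho=\sum_n\rho^n\Pi_n$. These operators act coordinatewise on
vector-valued functions. Nelson's theorem~\cite{nelson} states that
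$\Vert T_{1/\sqrt3}f\Vert_4\leq\Vert f\Vert_2$ for scalar $f$.

For $z\in\RR^q$ and $w\in\Sx$, set
$$
F(z):=\max_{w\in\Sx}\Big(w'z-\varepsilon\sum_iw_i\log w_i\Big),\qquad
\ell(z,w):=F(z)-w'z+\varepsilon\sum_iw_i\log w_i\geq0 .
$$
Thus $F(z)=\varepsilon\log\sum_ie^{z_i/\varepsilon}$ for $\varepsilon>0$, and
$F(z)=\max_iz_i$ for $\varepsilon=0$. The function $F$ is convex and $1$-Lipschitz in $z$,
and $(\log q)$-Lipschitz in $\varepsilon$. The function $\ell$ is invariant under
$z\mapsto z+r\mathbf 1$, and $\ell(z,\nabla F(z))=0$ wherever $F$ is differentiable. For
$\varepsilon>0$ we have $\ell(z,w)=\varepsilon\sum_iw_i\log(w_i/\partial_iF(z))$.

Let $Z_S$ be a centered Gaussian vector in $E$ with covariance $S\geq0$, and define
$$
\Psi(z,S):=\EE F(z+Z_S),\qquad \Phi(w,S):=\inf_{z}\big(\Psi(z,S)-w'z\big).
$$
We have $0\leq\Phi(w,S)\leq\log q+\sqrt{\tr S}$. The function $\Phi$ is upper semicontinuous
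in $w\in\Sx$ and continuous in $S\geq0$.

Suppose that $S\in\Sa_+$. Then $\Psi$ is the convolution on $E$ of $F$ with a Gaussian
density. It is smooth in $(z,S)$, its $z$-derivatives of positive order are bounded in $z$,
and all its derivatives are jointly continuous in $(\varepsilon,z,S)$, including at
$\varepsilon=0$. The Hessian $\nabla^2\Psi$ in $z$ belongs to $\Sa_+$, since $F$ is not
affine on any line with direction in $E$.

Suppose also that $w$ has positive entries. We have
$\Psi(z,S)-w'z\geq(\min_iw_i)(\max_iz_i-\min_iz_i)$, so there is a unique minimizer
$\theta(w,S)\in E$. It is smooth in $(w,S)$ and jointly continuous in $(\varepsilon,w,S)$.
Put $L(w,S):=\nabla^2\Psi(\theta(w,S),S)$. The implicit function theorem and the heat
equation $\partial_r\Psi(z,S+rD)=\frac12\tr(D\nabla^2\Psi)$ give
\begin{equation}\label{envelope}
\nabla_w^2\Phi=-L^{-1}\qquad\text{and}\qquad\nabla_S\Phi=\tfrac12L .
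\end{equation}
We write $\theta=\theta(v,\Sigma)$, so that $k^A(x)=\nabla F(\theta+Ax)$. The parameters
$(\varepsilon,v,\Sigma)$ range over a compact set that depends only on $(q,\kappa)$.
Therefore
\begin{equation}\label{L-bounds}
|\theta|\leq C\qquad\text{and}\qquad cI\leq L(v,\Sigma)\leq CI .
\end{equation}

For any transition $p$, set
$$
M(p):=\int p(x)\,x'\,\gamma(dx),\qquad N(p):=\varepsilon\int\sum_ip_i\log p_i\,d\gamma .
$$
The columns of $M(p)$ lie in $E$, and $\Vert M(p)\Vert_F=\Vert\Pi_1p\Vert_2\leq1$. For any
matrix $U\in\RR^{q\times d}$ with columns in $E$, define the optimality gap
\begin{equation}\label{gap}
\Ga(p,U):=\inf_z\int\ell(z+Ux,p(x))\,\gamma(dx)
=\Phi(\gamma(p),UU')+N(p)-\langle U,M(p)\rangle\ \geq0 .
\end{equation}
If $\gamma(p)=v$ and $A\in\Oa_\Sigma$, the infimum defining $\Ga(p,A)$ is attained at
$\theta$, and $\Ga(p,A)\leq C$. In that case we also have
\begin{equation}\label{gap-ent}
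\Ga(p,A)=\varepsilon\,\Ha(p\,|\,k^A)\qquad\text{for }\varepsilon>0 .
\end{equation}
We say that $A\in\Oa_\Sigma$ is \emph{aligned} with $p$ if it maximizes
$\langle A,M(p)\rangle$ over the compact set $\Oa_\Sigma$. Equivalently, it minimizes
$\Ga(p,\cdot)$ over that set.

\section{Proof of Theorem~\ref{theo-1}}

We prove an estimate for the moments of all orders, which also holds at $\varepsilon=0$.

\begin{prop}\label{prop-cont}
Let $\gamma(p)=v$, $A\in\Oa_\Sigma$ and $f:=p-k^A$. Then
$$
\Vert f\Vert_1^2+\sum_{n\geq1}3^{-n}\,\Vert\Pi_nf\Vert_2^2\leq C\,\Ga(p,A).
$$
\end{prop}

\begin{proof}
Write $x=x_1+x_2$, with $x_2\in\ker A$ and $x_1\in V:=(\ker A)^\perp$. The space $V$ has
dimension $q-1$, and $A:V\to E$ has an inverse of norm at most $\kappa^{-1/2}$. Let
$\gamma_V$ be the standard Gaussian measure on $V$. Fix $x_2$, and set $z=\theta+Ax_1$ and
$$
G(x_2):=\int_V\ell(z,p(x_1+x_2))\,\gamma_V(dx_1).
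$$
The Gaussian mean of $G$ is $\Ga(p,A)$.

Let $u\in E$. Adding the inequalities $\ell(z+u,p)\geq0$ and $\ell(z-u,k^A)\geq0$, using
$\ell(z,k^A)=0$, and then exchanging $u$ and $-u$, we obtain
\begin{equation}\label{pointwise}
|u'f|\leq\ell(z,p)+F(z+u)+F(z-u)-2F(z).
\end{equation}
Write $u=Ab$ with $b\in V$. Let $K_n$ be the centered ball of radius $n\geq1$ in $V$, and
put $\chi(x_1):=F(z+u)-F(z)$. Since $|\chi|\leq|u|$, we have
$$
\int_{K_n}\big(F(z+u)+F(z-u)-2F(z)\big)\,dx_1
=\int_{K_n}\chi\,dx_1-\int_{K_n-b}\chi\,dx_1\leq Cn^q|u|^2 .
$$
Integrate (\ref{pointwise}) over $K_n$, with $u$ equal to $r>0$ times each vector of an
orthonormal basis of $E$. This gives
$$
r\int_{K_n}|f|\,dx_1\leq Ce^{n^2/2}G(x_2)+Cn^qr^2 .
$$
Optimizing in $r$ yields $\int_{K_n}|f|\,dx_1\leq Cn^{q/2}e^{n^2/4}\sqrt{G(x_2)}$. Summing
over the shells $n-1\leq|x_1|<n$, we find
\begin{equation}\label{weighted}
\int_V|f|\,e^{|x_1|^2/8}\,d\gamma_V
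\leq C\sum_{n\geq1}e^{-3(n-1)^2/8}\,n^{q/2}e^{n^2/4}\sqrt{G(x_2)}\leq C\sqrt{G(x_2)} .
\end{equation}
Integration in $x_2$ gives the bound on $\Vert f\Vert_1$.

Let $\rho=1/\sqrt3$, and let $T^V_\rho$ be the operator $T_\rho$ acting on $x_1$ only. Its
Mehler kernel $R_\rho$ with respect to $\gamma_V$ satisfies
$$
\Vert R_\rho(x_1,\cdot)\Vert_{L^2(\gamma_V)}^2=R_{1/3}(x_1,x_1)=(9/8)^{(q-1)/2}\,e^{|x_1|^2/4}.
$$
Minkowski's inequality and (\ref{weighted}) therefore give
$\Vert T_\rho^Vf(\cdot+x_2)\Vert^2_{L^2(\gamma_V)}\leq C\,G(x_2)$. The factor of $T_\rho$
acting on $x_2$ is a contraction of $L^2$. We conclude that
$\sum_n3^{-n}\Vert\Pi_nf\Vert_2^2=\Vert T_\rho f\Vert_2^2\leq C\,\Ga(p,A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-1}]
Since $\gamma(f_i)=0$, we have
$$
\Vert\Pi_1f_i\Vert_2^2=\Big|\int f_i\,x\,d\gamma\Big|^2\qquad\text{and}\qquad
\Vert\Pi_2f_i\Vert_2^2=\frac12\,\Big\Vert\int f_i\,xx'\,d\gamma\Big\Vert_F^2 .
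$$
The two integrals are $v_i$ times the differences of the first and second conditional
moments. The conditional means have norm at most $v_i^{-1/2}$, so
$$
\Vert m_p(i)m_p(i)'-m_{k^A}(i)m_{k^A}(i)'\Vert_F\leq C\,|m_p(i)-m_{k^A}(i)|.
$$
The theorem now follows from Proposition~\ref{prop-cont} and (\ref{gap-ent}).
\end{proof}

\section{The optimality gap under Brownian conditioning}

\subsection{Strong concavity in the covariance matrix}

For a smooth function $f$ on $E$, write $f_n$ for the symmetric tensor $\nabla^nf$. When a
matrix is an argument of $f_n$, it occupies two slots. For a symmetric operator $D$ on $E$
and $\beta\in E$, set
$$
\Lambda_{D,\beta}f:=f_2[D]+f_1[\beta],\qquad
Q_f(D,\beta):=\Lambda_{D,\beta}^2f=f_4[D,D]+2f_3[D,\beta]+f_2[\beta,\beta].
$$
Let $\Na$ be the class of smooth functions $f$ with bounded derivatives of positive order,
such that at every point
$$
f_2>0\qquad\text{and}\qquad\min_\beta Q_f(D,\beta)\leq0\quad\text{for all }D .
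$$
The minimizing $\beta$ is characterized by $f_3[D,\cdot]+f_2[\beta,\cdot]=0$.

\begin{lem}\label{lem-soft}
For $\varepsilon>0$, the restriction of $F$ to $E$ belongs to $\Na$.
\end{lem}

\begin{proof}
By scaling we may take $\varepsilon=1$. The derivatives of $F$ at $z$ are the cumulants of a
random vector equal to $e_i$ with probability $\partial_iF(z)$. Let $X$ be this vector minus
its mean, and let $K$ be its covariance matrix. Then
$$
Q_F(D,\beta)=\operatorname{Var}(X'DX+\beta'X)-2\tr(DKDK).
$$
The $q$ possible values of $X$ are affinely independent. We can thus choose $\beta\in E$ so
that $X'DX+\beta'X$ is constant.
\end{proof}

Let $\varphi$ be the standard Gaussian density on $\RR$.

\begin{lem}\label{lem-prek}
Let $f\in\Na$, $a\in E$ and $\bar f(z):=\int f(z+xa)\varphi(x)\,dx$. Then $\bar f\in\Na$.
Suppose in addition that, at some point $z$, the minimum of $Q_{\bar f}(D,\cdot)$ is zero and
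is attained at $\beta$. Then $\nabla\Lambda_{D,\beta}\bar f=0$ on the line $z+\RR a$.
\end{lem}

\begin{proof}
Fix $z$, $D$ and $R>0$. All derivatives of $f$ are evaluated at $z+xa$, and a dot denotes
$d/dx$. Choose $\beta_R$ so that the function
$$
\xi(x):=f_3[D,\cdot]+f_2[\beta_R,\cdot]
$$
satisfies $\int_{-R}^R\xi\varphi\,dx=0$. Define $w=w_R:[-R,R]\to E$ by
\begin{equation}\label{def-w}
\varphi(x)\,f_2[w(x),\cdot]=-\int_{-R}^x\xi\varphi .
\end{equation}
Then $w(\pm R)=0$. Put $b:=\dot w-xw$ and $D_x:=D+\frac12(aw'+wa')$. Differentiating
(\ref{def-w}) gives
$$
f_3[D_x,\cdot]+f_2[\beta_R+b,\cdot]=0 .
$$
Thus $\beta_R+b$ minimizes $Q_f(D_x,\cdot)$, and $Q_f(D_x,\beta_R+b)\leq0$. Expanding this
quadratic form, we have
$$
Q_f(D_x,\beta_R+b)=Q_f(D,\beta_R)+2\big(\dot\xi[w]+\xi[b]\big)
+f_4[a,a,w,w]+2f_3[a,w,b]+f_2[b,b].
$$
With $\zeta:=2\xi[w]+f_3[a,w,w]-xf_2[w,w]$, this identity reads
$$
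Q_f(D_x,\beta_R+b)=Q_f(D,\beta_R)+(\dot\zeta-x\zeta)+f_2[w,w]+f_2[\dot w,\dot w].
$$
The function $(\dot\zeta-x\zeta)\varphi$ is the derivative of $\zeta\varphi$, which vanishes
at $\pm R$. Consequently
\begin{equation}\label{prek}
\int_{-R}^RQ_f(D,\beta_R)\,\varphi\,dx\leq-\int_{-R}^Rf_2[w_R,w_R]\,\varphi\,dx .
\end{equation}
As $R\to\infty$, the vector $\beta_R$ tends to the minimizer $\beta$ of
$Q_{\bar f}(D,\cdot)$ at $z$, and the left-hand side tends to $Q_{\bar f}(D,\beta)$. This
proves that $\bar f\in\Na$.

If the limit is zero, (\ref{prek}) shows that $w_R\to0$ in $L^2_{\rm loc}$. Passing to the
limit in (\ref{def-w}) and differentiating, we obtain $\nabla\Lambda_{D,\beta}f=0$ on
$z+\RR a$. Averaging along this line gives the same identity for $\bar f$.
\end{proof}

\begin{prop}\label{prop-conc}
Let $w\in\Sx$ have positive entries, and let $S_0\in\Sa_+$ and $S\geq0$. Then
$$
\Ba(w,S_0,S):=\Phi(w,S_0)+\tfrac12\tr\big(L(w,S_0)(S-S_0)\big)-\Phi(w,S)\geq0 .
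$$
Moreover, for every $K>0$ there is a constant $c_K>0$, depending only on $(q,\kappa,K)$, such
that
\begin{equation}\label{strong}
\Ba(v,\Sigma,S)\geq c_K\Vert S-\Sigma\Vert_F^2\qquad\text{for }\ 0\leq S\leq KI .
\end{equation}
\end{prop}

\begin{proof}
A Gaussian convolution on $E$ is a product of one-dimensional convolutions. By
Lemmas~\ref{lem-soft} and~\ref{lem-prek}, $\Psi(\cdot,S_0)\in\Na$ for all $S_0\in\Sa_+$ and
$\varepsilon>0$. The case $\varepsilon=0$ follows from the continuity of the derivatives and
the positivity of the Hessian.

Write $\Psi=\Psi(\cdot,S_0)$. We claim that
\begin{equation}\label{strict}
\min_\beta Q_\Psi(D,\beta)<0\qquad\text{at every point, for every }D\neq0 .
\end{equation}
Suppose that the minimum vanishes at $z$ and is attained at $\beta$. For every small enough
$a\in E$, Lemma~\ref{lem-prek} applies to $f=\Psi(\cdot,S_0-aa')$, and $\bar f=\Psi$. Hence
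$\Lambda_{D,\beta}\Psi$ is constant on $E$. It is invariant under translation by
$\mathbf 1$, so it is constant on $\RR^q$.

As $r\to\infty$, the functions $z\mapsto F(z+re_i)-r$ converge pointwise to $z_i$ and are
uniformly Lipschitz. The derivatives of their Gaussian convolutions therefore converge too,
and the constant equals $\beta_i$. This holds for every $i$. Since $\beta\in E$, both
$\beta$ and the constant are zero.

Next let $i\neq j$. The functions $z\mapsto F(z+re_i+re_j)-r$ converge to the two-label
version of $F$, evaluated at $(z_i,z_j)$. The Hessian of its Gaussian convolution is a
positive multiple of $(e_i-e_j)(e_i-e_j)'$. It follows that $(e_i-e_j)'D(e_i-e_j)=0$ for all
$i,j$. By polarization $D=0$, which proves (\ref{strict}).

The heat equation and the formula for the second derivative of a minimum give
$$
\frac{d^2}{dr^2}\Big|_{r=0}\Phi(w,S_0+rD)
=\min_\beta\Big(\tfrac14\Psi_4[D,D]+\Psi_3[D,\beta]+\Psi_2[\beta,\beta]\Big)
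=\frac14\min_\beta Q_\Psi(D,\beta),
$$
where the derivatives are taken at $\theta(w,S_0)$. So $\Phi(w,\cdot)$ is concave on $\Sa_+$,
and on its closure by continuity. Together with (\ref{envelope}), this gives $\Ba\geq0$.

By (\ref{strict}) and compactness, the second derivative above is at most
$-c_K\Vert D\Vert_F^2$ whenever
$$
\varepsilon\in[0,1],\qquad\min_iw_i\geq\kappa,\qquad
\tfrac\kappa2\,I\leq S_0\leq(K+\kappa^{-1})\,I .
$$
These conditions hold on the first half of the segment from $\Sigma$ to $S$. Taylor's formula
on that half and concavity on the other half give (\ref{strong}), after decreasing $c_K$.
\end{proof}

\subsection{A monotonicity formula}

Let $p$ be a transition such that $\gamma(p)$ has positive entries, and let $S\in\Sa_+$. With
$L=L(\gamma(p),S)$ and $M=M(p)$, define
$$
\Da(p,S):=\Phi(\gamma(p),S)+N(p)-\tfrac12\tr(LS)-\tfrac12\langle M,L^{-1}M\rangle .
$$
Expanding the square and using (\ref{gap}), we see that
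\begin{equation}\label{pyth}
\Ga(p,B)=\Da(p,S)+\tfrac12\,\Vert L^{-1/2}(M-LB)\Vert_F^2\qquad\text{whenever }BB'=S .
\end{equation}

\begin{lem}\label{lem-D}
We have $\Da(p,S)\geq0$. If $\gamma(p)=v$ and $A\in\Oa_\Sigma$ is aligned with $p$, then
$$
\Da(p,\Sigma)\geq c\,\Ga(p,A).
$$
\end{lem}

\begin{proof}
Set $U:=L^{-1}M$. Since $\tr(LUU')=\langle U,M\rangle$, we have
$$
\Da(p,S)=\Ga(p,U)+\Ba(\gamma(p),S,UU').
$$
Both terms are nonnegative.

Now take $\gamma(p)=v$ and $S=\Sigma$. By (\ref{L-bounds}) we have $\Vert U\Vert_F\leq C$, so
(\ref{strong}) gives
$$
\Da(p,\Sigma)\geq c\,\Vert UU'-\Sigma\Vert_F^2 .
$$
Since $d\geq\dim E$, there is a polar decomposition $U=(UU')^{1/2}O$ with $O:\RR^d\to E$ and
$OO'=I$ on $E$. Then $B:=\Sigma^{1/2}O$ belongs to $\Oa_\Sigma$. The matrix
$X:=(UU')^{1/2}-\Sigma^{1/2}$ solves
$$
(UU')^{1/2}X+X\Sigma^{1/2}=UU'-\Sigma .
$$
Taking the inner product with $X$, we obtain
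$$
\Vert U-B\Vert_F=\Vert X\Vert_F\leq\kappa^{-1/2}\,\Vert UU'-\Sigma\Vert_F .
$$
By alignment and (\ref{pyth}), it follows that
$$
\Ga(p,A)\leq\Ga(p,B)=\Da(p,\Sigma)+\tfrac12\Vert L^{1/2}(U-B)\Vert_F^2\leq C\,\Da(p,\Sigma).
$$
This is the second assertion.
\end{proof}

Let $(W_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\RR^d$. For $t\in[0,1)$ we
always write $s=1-t$. We set
$$
p^t(x):=p(W_t+\sqrt s\,x),\qquad v^t:=\gamma(p^t)=\EE(p(W_1)\,|\,W_t),\qquad
h(t):=\EE\,\Ga(p^t,\sqrt s\,A).
$$
Note that $h(0)=\Ga(p,A)$.

\begin{lem}\label{lem-mono}
Suppose that $\gamma(p)$ has positive entries and that $S:=AA'\in\Sa_+$. Then
\begin{equation}\label{h-form}
\frac{h(t)}{s}=\frac{\EE\,\Phi(v^t,sS)+N(p)}{s}-\langle A,M(p)\rangle ,
\end{equation}
and this function of $t$ is nondecreasing on $[0,1)$.
\end{lem}

\begin{proof}
Since $\EE(W_1-W_t\,|\,W_1)=sW_1$, we have
$$
\sqrt s\;\EE\,M(p^t)=\EE\big(p(W_1)(W_1-W_t)'\big)=s\,M(p).
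$$
The process $N(p^t)$ is a bounded martingale started at $N(p)$. So (\ref{h-form}) follows
from (\ref{gap}).

The martingale $v^t$ has positive entries for $t<1$, and $dv^t=s^{-1/2}M(p^t)\,dW_t$. By
It\^o's formula and (\ref{envelope}), the drift of $\Phi(v^t,sS)$ is
$$
-\frac1{2s}\,\langle M(p^t),L_t^{-1}M(p^t)\rangle-\frac12\tr(L_tS),
\qquad\text{where }L_t:=L(v^t,sS).
$$
Hence the process $s^{-1}\big(\Phi(v^t,sS)+N(p^t)\big)$ has drift $s^{-2}\Da(p^t,sS)$, which
is nonnegative by Lemma~\ref{lem-D}. This process is bounded on every interval $[0,T]$ with
$T<1$. It is therefore a submartingale.
\end{proof}

\subsection{A short time estimate}

The next proposition is the main step. It assumes no regularity of $p$.

\begin{prop}\label{prop-main}
Suppose that $\gamma(p)=v$ and that $A\in\Oa_\Sigma$ is aligned with $p$. Then
$$
\frac{h(t)}{1-t}\geq(1+ct)\,\Ga(p,A)\qquad\text{for all }t\in[0,1).
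$$
\end{prop}

\begin{proof}
Write $\Ga=\Ga(p,A)$, $L=L(v,\Sigma)$ and $f=p-k^A$. For $0<t\leq1/9$, set
$$
z:=\theta+AW_t,\qquad
\Delta:=\EE(f(W_1)\,|\,W_t)=v^t-\nabla\Psi(z,s\Sigma)\in E .
$$
The infimum defining $\Ga(p^t,\sqrt sA)$ can be tested at the point $z$, and the resulting
value has mean $\Ga$. Subtracting the infimum from this value gives
\begin{equation}\label{h-R}
\Ga-h(t)=\EE R,\qquad
R:=\sup_{u\in E}\big(u'v^t-\Psi(z+u,s\Sigma)+\Psi(z,s\Sigma)\big).
\end{equation}
The function of $u$ in this supremum is concave. It vanishes at $u=0$, where its gradient is
$\Delta$. If it is nonpositive on a sphere centered at $0$, then it is nonpositive outside
that sphere.

\medskip
\noindent\emph{Step 1: a global bound on $R$.}
We have
$$
\nabla^2\Psi(z+u,s\Sigma)=\EE\,\nabla^2\Psi\big(z+u+Z_{(s-1/4)\Sigma},\,\Sigma/4\big),
$$
and $\nabla^2\Psi(\cdot,\Sigma/4)\geq cI$ on the unit ball of $E$. Keep only the event on
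which the argument lies in that ball. Since $|\theta|\leq C$, this gives
$$
\nabla^2\Psi(z+u,s\Sigma)\geq\alpha I\quad\text{for }|u|\leq1,
\qquad\text{with }\alpha:=c\,e^{-C|AW_t|^2}.
$$
If $|\Delta|\leq\alpha/2$, the supremum in (\ref{h-R}) can be restricted to the unit ball,
and $R\leq|\Delta|^2/(2\alpha)$. Otherwise, the inequality $\Phi\geq0$ gives
$$
R\leq\Psi(z,s\Sigma)-z'v^t\leq C(1+|z|)\leq4C(1+|z|)\,|\Delta|^2/\alpha^2 .
$$
In both cases,
\begin{equation}\label{R-global}
R\leq C\,e^{C|AW_t|^2}\,|\Delta|^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: the leading term of $R$.}
Put $\tau:=t+|AW_t|+|\Delta|$. Let $\alpha_0\geq c$ be the smallest eigenvalue of $L$. The
derivatives of $\Psi$ are bounded near $(\theta,\Sigma)$, uniformly in the parameters. So
there is a constant $\tau_0=\tau_0(q,\kappa)>0$ such that, when $\tau\leq\tau_0$,
$$
\nabla^2\Psi(z+u,s\Sigma)\geq(1-C\tau)\,L\geq L/2
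\qquad\text{for }|u|\leq4|\Delta|/\alpha_0 .
$$
The supremum can then be restricted to this ball, and
$R\leq\frac12(1-C\tau)^{-1}\Delta'L^{-1}\Delta$. When $\tau>\tau_0$ we use (\ref{R-global}).
In all cases,
\begin{equation}\label{R-all}
R\leq\tfrac12\,\Delta'L^{-1}\Delta+C\,\tau\,e^{C|AW_t|^2}\,|\Delta|^2 .
\end{equation}

\medskip
\noindent\emph{Step 3: entropic continuity.}
We have $\Delta=(T_{\sqrt t}f)(W_t/\sqrt t)$ and $\Pi_0f=0$. Gaussian integration by parts
gives $M(k^A)=LA$, so $\Pi_1f(x)=(M(p)-LA)x$. Apply (\ref{pyth}) to the term of degree one,
and Proposition~\ref{prop-cont} to the terms of higher degree. We obtain
\begin{equation}\label{quad}
\tfrac12\,\EE(\Delta'L^{-1}\Delta)=\frac12\sum_{n\geq1}t^n\,\Vert L^{-1/2}\Pi_nf\Vert_2^2
\leq t\,\big(\Ga-\Da(p,\Sigma)\big)+Ct^2\,\Ga .
\end{equation}
Nelson's theorem, applied to each coordinate, and Proposition~\ref{prop-cont} give
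$$
\Vert\Delta\Vert_4^2\leq\sum_{n\geq1}(3t)^n\Vert\Pi_nf\Vert_2^2
\leq9t\sum_{n\geq1}3^{-n}\Vert\Pi_nf\Vert_2^2\leq Ct\,\Ga .
$$
The vector $AW_t$ is Gaussian in $E$ with covariance $t\Sigma$, so its law does not depend on
$d$. Recall also that $\Ga\leq C$. For $t$ below a constant depending only on $(q,\kappa)$,
we therefore have $\Vert\tau\Vert_4\leq C\sqrt t$ and
$\Vert e^{C|AW_t|^2}\Vert_4\leq2$. H\"older's inequality yields
\begin{equation}\label{rem}
\EE\big(\tau\,e^{C|AW_t|^2}|\Delta|^2\big)\leq Ct^{3/2}\,\Ga .
\end{equation}

\medskip
\noindent\emph{Step 4: conclusion.}
Combining (\ref{h-R}) and (\ref{R-all})--(\ref{rem}) with Lemma~\ref{lem-D}, we find
$$
h(t)\geq(1-t)\,\Ga+t\,\Da(p,\Sigma)-Ct^{3/2}\,\Ga\geq\big(1-t+ct-Ct^{3/2}\big)\,\Ga .
$$
This proves the assertion for $t\leq t_0$, with some $t_0=t_0(q,\kappa)>0$. For $t>t_0$ it
follows from Lemma~\ref{lem-mono}, after replacing $c$ by $ct_0$.
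\end{proof}

\section{Proof of Theorem~\ref{theo-2}}

In this section $\varepsilon>0$, and we set $\Ea(p,A):=\frac\varepsilon2\Ja(p\,|\,k^A)$. The
integral defining $\Ja$ involves only $p$, $A$ and $\varepsilon$, so this makes sense for any
$A$. It is finite if and only if $\int\sum_i|\nabla p_i|^2/p_i\,d\gamma<\infty$. In that case
$p\in H^1(\gamma)$. Expanding the square and integrating by parts, we obtain
\begin{equation}\label{E-exp}
\Ea(p,A)=\frac\varepsilon2\int\sum_i\frac{|\nabla p_i|^2}{p_i}\,d\gamma
+\frac1{2\varepsilon}\sum_{i<j}|a_i-a_j|^2\,\gamma(p_ip_j)-\langle A,M(p)\rangle .
\end{equation}

\begin{lem}\label{lem-ls}
If $\gamma(p)$ has positive entries and $AA'\in\Sa_+$, then $\Ga(p,A)\leq\Ea(p,A)$.
\end{lem}

\begin{proof}
Assume first that $p$ is smooth, has positive entries, and is constant outside a compact set.
Put
$$
\psi_i(x):=\log p_i(x)-a_i'x/\varepsilon,\qquad\zeta_i:=\psi_i(W_t)-\psi_i(W_1).
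$$
Testing the infimum that defines $\Ga(p^t,\sqrt sA)$ at $z=\varepsilon\log p(W_t)$ gives
$$
h(t)\leq\varepsilon\,\EE\Big(\log\sum_ip_i(W_1)e^{\zeta_i}-\sum_ip_i(W_1)\zeta_i\Big).
$$
The expression in parentheses is half the variance of $i\mapsto\zeta_i$ under $p(W_1)$, up to
an error $O(\max_i|\zeta_i|^3)$. In addition,
$$
\zeta_i=-\nabla\psi_i(W_t)'(W_1-W_t)+O(|W_1-W_t|^2).
$$
The increment $W_1-W_t$ is independent of $W_t$, and $\sum_ip_i\nabla\log p_i=0$. Hence
$\limsup_{t\to1}h(t)/s\leq\Ea(p,A)$, and Lemma~\ref{lem-mono} gives the claim.

Now let $p$ be any transition with $\Ea(p,A)<\infty$. If its entries are bounded below by
some $\delta>0$, truncate it to a constant at infinity and mollify. This approximates $p$ in
$H^1(\gamma)$ by transitions of the above type with entries at least $\delta$. Both
(\ref{gap}) and (\ref{E-exp}) pass to the limit. In general, apply this case to
$(1-r)p+r\gamma(p)$ and let $r\downarrow0$. This replacement does not increase the first term
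of (\ref{E-exp}), and all the other terms converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-2}]
By (\ref{gap}) and (\ref{E-exp}), the difference $\Ea(p,A)-\Ga(p,A)$ is the same for all
$A\in\Oa_\Sigma$. We may therefore assume that $A$ is aligned with $p$. The chain rule gives
$\EE\,\Ea(p^t,\sqrt sA)=s\,\Ea(p,A)$. Applying Lemma~\ref{lem-ls} to $(p^t,\sqrt sA)$, and
then Proposition~\ref{prop-main}, we obtain
$$
\Ea(p,A)\geq h(t)/s\geq(1+ct)\,\Ga(p,A).
$$
Let $t\to1$ and divide by $\varepsilon$. By (\ref{gap-ent}), this is the desired inequality.
In particular, a zero deficit forces $p=k^B$ for some $B\in\Oa_\Sigma$. Conversely, if
$p=k^B$ then $\Ea(p,B)=\Ga(p,B)=0$, so the deficit vanishes for every $A$.
\end{proof}

\section{Gaussian multi-bubbles}

\subsection{Proof of Theorem~\ref{theo-3}}

In this subsection $\varepsilon=0$ and $p=(1_{\Omega_1},\dots,1_{\Omega_q})$. We use three
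classical facts.

\begin{itemize}
\item Almost every point of $\partial^*\Omega_i$, with respect to $\lambda_{d-1}$, lies in
exactly one interface $\Gamma_{ij}$ \cite[Theorem 4.17]{afp}.
\item At each point of its reduced boundary, the dilations of a set converge in
$L^1_{\rm loc}$ to the half-space determined by its normal \cite[Theorem 3.59]{afp}.
\item A set of locally finite perimeter and Gaussian mass $r$ has Gaussian perimeter at least
$\Ia(r)$, where $\Ia\big(\int_{-\infty}^b\varphi\big):=\varphi(b)$. This is the Gaussian
isoperimetric inequality; see~\cite{borell,cfmp}.
\end{itemize}

By the first fact and the Gauss--Green formula,
$$
\langle A,M(p)\rangle=\sum_ia_i'\int_{\Omega_i}x\,d\gamma
=\sum_{i<j}\int_{\Gamma_{ij}}(a_i-a_j)'n_{ij}\;g\,d\lambda_{d-1}.
$$
It follows that
\begin{equation}\label{excess}
\Ea_0(\Omega,A):=\Pa(\Omega)-\langle A,M(p)\rangle
=\frac12\sum_{i<j}|y_i-y_j|\int_{\Gamma_{ij}}|n_{ij}-n_{ij}^A|^2\,g\,d\lambda_{d-1}.
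\end{equation}
Both $\Ea_0(\Omega^A,A)$ and $\Ga(k^A,A)$ vanish, so $\Pa(\Omega^A)=\Phi(v,\Sigma)$. Therefore
\begin{equation}\label{deficit}
\delta:=\Pa(\Omega)-\Pa(\Omega^A)=\Ea_0(\Omega,A)-\Ga(p,A).
\end{equation}

\begin{lem}\label{lem-blow}
We have $\limsup_{t\to1}h(t)/s\leq\Ea_0(\Omega,A)$.
\end{lem}

\begin{proof}
At $\varepsilon=0$ we have $N(p)=0$ and $\Phi(w,s\Sigma)=\sqrt s\,\Phi(w,\Sigma)$. By
(\ref{h-form}), it suffices to prove that
\begin{equation}\label{limit}
\limsup_{t\to1}\ s^{-1/2}\,\EE\,\Phi(v^t,\Sigma)\leq\Pa(\Omega).
\end{equation}
For $w\in\Sx$ with positive entries, set
$$
\omega(w):=\Phi(w,\Sigma)\big/\max_i\Ia(w_i).
$$
If $k$ is the bridge transition with masses $w$, then
$\Phi(w,\Sigma)=\sum_ia_i'\int k_i\,x\,d\gamma$. Among sets of given mass, half-spaces
maximize the integral of a linear function, so $|\int k_i\,x\,d\gamma|\leq\Ia(w_i)$. Thus
$\omega$ is bounded.

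Next let $\bar w=re_i+(1-r)e_j$, with $0<r<1$ and $i\neq j$. In the infimum defining
$\Phi(\bar w,\Sigma)$, send all the other coordinates of $z$ to $-\infty$. The remaining
problem is one-dimensional and gives $\Phi(\bar w,\Sigma)\leq|y_i-y_j|\,\Ia(r)$. By upper
semicontinuity,
\begin{equation}\label{edge}
\limsup_{w\to\bar w}\omega(w)\leq|y_i-y_j| .
\end{equation}

Let $\nu$ be the restriction of $\lambda_{d-1}$ to the union of the interfaces. Let $g_s$ be
the centered Gaussian density with covariance $sI$. The Gaussian isoperimetric inequality,
applied to each set $(\Omega_i-W_t)/\sqrt s$, gives
$$
\max_i\Ia(v_i^t)\leq\sqrt s\int g_s(x-W_t)\,\nu(dx).
$$
Multiply by $\omega(v^t)$, take expectations, and use Bayes' formula. We obtain
\begin{equation}\label{bayes}
s^{-1/2}\,\EE\,\Phi(v^t,\Sigma)\leq\int\EE\big(\omega(v^t)\,|\,W_1=x\big)\,g(x)\,\nu(dx).
\end{equation}
Given $W_1=x$, we may write $W_t=x+\sqrt s\,(\sqrt t\,X-\sqrt s\,x)$ with $X$ of law
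$\gamma$. If $x\in\Gamma_{ij}$, the dilations of $\Omega_i$ and $\Omega_j$ at $x$ converge to
complementary half-spaces. Hence, as $t\to1$,
$$
v^t\longrightarrow re_i+(1-r)e_j,\qquad\text{with }\
r=\int_{-\infty}^{X'n_{ij}(x)}\varphi\in(0,1).
$$
The measure $g\,\nu$ is finite and $\omega$ is bounded. The reverse Fatou lemma, (\ref{edge})
and (\ref{bayes}) now give (\ref{limit}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-3}]
Choose $A$ aligned with $p$. Proposition~\ref{prop-main} and Lemma~\ref{lem-blow} give
$\Ea_0(\Omega,A)\geq(1+c)\,\Ga(p,A)$. By (\ref{deficit}), this implies
\begin{equation}\label{final}
\Ga(p,A)\leq\delta/c\qquad\text{and}\qquad\Ea_0(\Omega,A)\leq(1+1/c)\,\delta .
\end{equation}
The first bound and Proposition~\ref{prop-cont} give
$$
\Big(\sum_i\gamma(\Omega_i\triangle\Omega_i^A)\Big)^2\leq q\,\Vert p-k^A\Vert_1^2\leq C\delta .
$$
The second bound and (\ref{excess}) give the estimate on the normals, since
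$|y_i-y_j|^2\geq2\kappa$.
\end{proof}

\subsection{Conditional means and covariances}

The proof of Theorem~\ref{theo-1} bounds the conditional moments by $\Ga(p,A)$, also at
$\varepsilon=0$. Combining it with Theorem~\ref{theo-2} and (\ref{final}) gives the following
estimates.

\begin{cor}
Let $p$ be as in Theorem~\ref{theo-2}, and set
$\delta=\varepsilon\big(\frac12\Ja(p\,|\,k^A)-\Ha(p\,|\,k^A)\big)$. Alternatively, let
$\varepsilon=0$, let $p$ be the vector of indicators of a cluster as in Theorem~\ref{theo-3},
and let $\delta$ be its perimeter deficit. In both cases, if $A$ is aligned with $p$, then
$$
\sum_i\Big(|m_p(i)-m_{k^A}(i)|^2+\Vert\sigma_p(i)-\sigma_{k^A}(i)\Vert_F^2\Big)\leq C\,\delta .
$$
\end{cor}

The aligned matrix is computed from the $q$ conditional means alone. Indeed, one can take
$A=\Sigma^{1/2}O$, where $O$ is a polar factor of $\Sigma^{1/2}M(p)$.

\subsection{Optimality of the exponent and of the assumptions}\label{sec-opt}

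\emph{The exponent.} Let $d\geq2$. Choose orthonormal coordinates $x=(x^1,\hat x)$ in which
an interface of $\Omega^A$ lies in the hyperplane $\{x^1=b\}$. Near a relative interior point
of that interface, replace it by the graph $x^1=b_r(\hat x)$ defined by
$$
\int_b^{b_r(\hat x)}\varphi=r\,\zeta(\hat x).
$$
Here $\zeta\neq0$ is smooth, has small support and has Gaussian mean zero. The masses are
unchanged. The perimeter is smooth in $r$ and minimal at $r=0$, so the deficit is $O(r^2)$.

The map $B\mapsto\Omega^B$ is continuous and injective on the compact set $\Oa_\Sigma$. The
nearest simplicial cluster $\Omega^B$ therefore satisfies $B\to A$ as $r\to0$. For small $r$
it has a single flat interface in the perturbed region. Since $\zeta$ is not affine, its
distance to the perturbed cluster is at least a positive multiple of $|r|$. So the exponent
$2$ in the first term of Theorem~\ref{theo-3} cannot be lowered.

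\medskip
\noindent\emph{Affine independence.} In $\RR^2$, take $y_1=(-1,0)'$, $y_2=0$, $y_3=(1,0)'$
and equal masses. Then $\Pa(\Omega)$ is the sum of the Gaussian perimeters of $\Omega_1$ and
$\Omega_3$. The minimizers are the rotations of the partition by the two lines
$\{x^1=\pm b\}$, where $\int_b^\infty\varphi=1/3$.

Keep $\Omega_1=\{x^1<-b\}$ and rotate the half-plane $\Omega_3$ by a small angle $r$. Remove
its intersection with $\Omega_1$, and shift its boundary line to restore its mass. The two
lines meet at a distance of order $1/r$ from the origin. The deficit is thus
$O(e^{-a/r^2})$ for some numerical constant $a>0$, while the distance to every minimizer is
at least of order $r$. No power-law stability estimate holds for this degenerate
configuration.

\begin{thebibliography}{99}

\bibitem{afp} L. Ambrosio, N. Fusco and D. Pallara.
\emph{Functions of Bounded Variation and Free Discontinuity Problems}.
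Oxford University Press (2000).

\bibitem{bl} D. Bakry and M. Ledoux.
L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator.
\emph{Invent. Math.} 123 (1996).

\bibitem{bbj} M. Barchiesi, A. Brancolini and V. Julin.
Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality.
\emph{Ann. Probab.} 45 (2017).

\bibitem{borell} C. Borell.
The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975).

\bibitem{cfmp} A. Cianchi, N. Fusco, F. Maggi and A. Pratelli.
On the isoperimetric deficit in Gauss space. \emph{Amer. J. Math.} 133 (2011).

\bibitem{clp} G. Conforti, D. Lacker and S. Pal.
Projected Langevin dynamics and a gradient flow for entropic optimal transport.
arXiv:2309.08598.

\bibitem{ce} D. Cordero-Erausquin.
On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities.
arXiv:1801.04862.

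\bibitem{dm} P. Del Moral.
Entropic continuity bounds for conditional covariances with applications to Schr\"odinger and
Sinkhorn bridges. arXiv:2504.18822.

\bibitem{eldan} R. Eldan.
A two-sided estimate for the Gaussian noise stability deficit.
\emph{Invent. Math.} 201 (2015).

\bibitem{mn} E. Milman and J. Neeman.
The Gaussian double-bubble and multi-bubble conjectures.
\emph{Ann. of Math.} 195 (2022). arXiv:1805.10961.

\bibitem{mos} E. Mossel and J. Neeman.
Robust dimension free isoperimetry in Gaussian space. \emph{Ann. Probab.} 43 (2015).

\bibitem{nelson} E. Nelson.
The free Markoff field. \emph{J. Funct. Anal.} 12 (1973).

\bibitem{raufi} H. Raufi.
Log concavity for matrix-valued functions and a matrix-valued Pr\'ekopa theorem.
Preprint (2013).

\bibitem{lg} L\'evy--Gromov isoperimetric inequalities for clusters.
Preprint, arXiv:2612.38858 (2026).

\bibitem{sym} Symmetry breaking and phase transitions in Gaussian noise stability.
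Preprint, arXiv:2612.31389 (2026).

\end{thebibliography}

\end{document}
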